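# TWO QUERIES FREEZE ALMOST EVERY CORPUS GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a workload of query graphs, a label-preserving attack on a subgraph retriever may flip a node pair of a corpus graph only if no query changes its relevance label. We ask how many queries it takes to *freeze* the graph, that is, to leave the attacker no such pair. The graph itself, used as a query, notices every edge deletion, but the obvious workload spends a further query on each possible insertion. We show that one query can notice all insertions: almost every graph $G$ is $H$-saturated for some connected graph $H$, computable from $G$ in polynomial time. Hence two queries freeze almost every graph, which is optimal. Their two labels also determine the graph up to isomorphism among graphs of the same order. The result extends to an arbitrary graph after polynomially small random noise. If queries are limited to $k\ge(\log n)^{41}$ nodes, a random $n$-node graph needs $(n/k)^2$ of them, up to a logarithmic factor. In contrast, some graphs of maximum degree three need $n^{1-o(1)}$ queries of any size.

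## 1 INTRODUCTION

Given a corpus of graphs and a query graph, a subgraph retriever should return the corpus graphs that contain the query. Anonymous (2027) recently proposed QuPAC, an attack that flips one node pair in each of several corpus graphs before indexing. To stay unnoticed, the attacker uses only *non-critical* pairs, whose flip preserves the true label of every query in a known workload. That work notes that a graph with no non-critical pair must be left alone, but does not study when this happens.

A workload that causes it always exists. For a corpus graph $G$, take $G$ together with $G+e$ for every non-edge $e$. This uses about $n^2/4$ queries for a typical $n$-node graph. Structure can reduce the count: in a $d$-regular graph, every insertion creates a star with $d+1$ leaves. A random graph has no evident structure of this kind, and we know of no earlier result that improves on the quadratic count for it.

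**Our goal** We aim to find the smallest workload that leaves a typical graph with no non-critical pair. This has two parts: **(I)** every deletion must destroy some query, and **(II)** every insertion must create one. Part (II) reverses the usual problem of graph saturation. Here the saturated graph is given, and the forbidden subgraphs must be found.

### 1.1 PRESENT WORK

We show that the answer is two. Achieving (II) with one query presents two challenges. **(1)** The query must be one edge short of embedding in quadratically many different ways. **(2)** Despite this flexibility, none of the roughly $n!$ candidate maps may be an embedding. Our contributions are as follows.

**Almost every graph is saturated** For almost every $G$, we construct a connected $H$ that is absent from $G$ and present in every $G+e$ (Theorem 1). Edge probabilities may differ from pair to pair, and one $H$ can serve $\Omega(\log n)$ independent uniformly random graphs.

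**A query with prescribed embeddings** The construction has two ingredients.

— *Local tests:* We cover all node pairs by small sets that induce exactly the same maximum degree. One star then serves as a test inside each set.

— *Storing the tests:* We build a graph whose embeddings leave exactly one of these sets unoccupied, so the star has nowhere else to go.

**Corpus size, query size and the worst case** A corpus of $N$ random graphs can be frozen by $N+O(1+N/\log n)$ queries (Theorem 5). We determine the cost of bounding the query size up to a logarithmic factor (Theorem 6). We also show that some graphs need almost linearly many queries (Theorem 7).

## 2 PRELIMINARIES

**Notation** Graphs are finite and simple, with no node or edge attributes. We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. An *embedding* of $H$ into $G$ is an injection of nodes that maps edges to edges. We write $H\subseteq G$ if one exists. For a pair $\delta$ of distinct nodes, $G\oplus\delta$ is $G$ with that pair flipped. A *non-neighbor* of $v$ is a node other than $v$ that is not adjacent to it. Throughout, $n$ is sufficiently large, and "w.h.p." means with probability tending to 1.

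**Non-critical pairs and freezing** The relevance label $y(H,G)$ is $+1$ if $H\subseteq G$ and $-1$ otherwise. A query $H$ *notices* $\delta$ if $y(H,G\oplus\delta)\ne y(H,G)$. A workload *freezes* $G$ if every pair is noticed by one of its queries. In the notation of Anonymous (2027), this says $\Gamma_c=\{\perp\}$.

Let $\tau(G)$ be the least size of a workload that freezes $G$, and let $\tau_k(G)$ be the least size when queries have at most $k$ nodes. For a corpus $\mathcal G$, let $\tau(\mathcal G)$ be the least size of one workload that freezes all its graphs.

**Saturation** A graph $G$ is *$H$-saturated* if $H\not\subseteq G$ and $H\subseteq G+e$ for every non-edge $e$.

**Random graphs** A graph is *$\eta$-random* if its pairs are edges independently, each with its own probability in $[\eta,1-\eta]$. Examples are $G(n,p)$ with $\eta\le p\le1-\eta$, and any fixed graph whose pairs are flipped independently with probability $\eta\le1/2$.

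## 3 PROPOSED APPROACH

**The defender's task** Containment is monotone. A query contained in $G$ can therefore notice only deletions, and any other query can notice only insertions. The query $G$ notices all deletions, by counting edges. So if $G$ has an edge and a non-edge, then $\tau(G)\ge2$, with equality exactly when $G$ is $H$-saturated for some $H$.

### 3.1 MAIN RESULT

**Theorem 1 (Random graphs are saturated).** Let $G_1,\dots,G_m$ be independent $\eta$-random graphs on the same $n$ nodes, where $\eta^m\ge n^{-1/2500}$. With probability at least $1-\exp(-n^{1/40})$, there is a connected graph $H$ with fewer than $n$ nodes such that every $G_\mu$ is $H$-saturated. Algorithm 1 computes $H$ in polynomial time.

The case $m=1$ answers our question (proven in Appendix D.5).

**Corollary 2.** Let $G$ be $\eta$-random with $\eta\ge n^{-1/2500}$. With probability at least $1-\exp(-n^{1/40})$:

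**(1)** the workload $\{G,H\}$ freezes $G$, and $\tau(G)=2$;

**(2)** every $n$-node graph that contains $G$ and does not contain $H$ is isomorphic to $G$.

In particular, every $n$-node graph is within $n^{2-1/2500}$ flips of a graph with these properties.

### 3.2 LOCAL TESTS WITH A SINGLE STAR

**High level overview** Suppose $G[U]$ has maximum degree $d$, attained at $v$. A star with $d+1$ leaves does not fit in $U$, but it fits after any insertion at $v$ within $U$. We construct many such sets $U$, all with the same size and the same $d$. Each is the set of nodes left empty by an arrangement of *tokens*. These tokens will be the remaining nodes of the query.

**Layout** Put
$$\varepsilon=n^{-1/2500},\quad r=\lceil n^{1/10}\rceil,\quad s=r^2,\quad K=\lceil n/s\rceil,\quad \ell=\lceil n^{1/11}\rceil,\quad t=2\lceil 8s/\varepsilon\rceil .$$
Arrange the node set $V$ in $K$ rows and $s$ columns, with every row full except possibly row $K-1$. Write $(g,c)$ for the node in row $g$ and column $c$. Rows $2,\dots,t+1$ are the *pad rows*.

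Initially, rows $1$ and $K$ are empty, and so is the first node of each pad row. Every other node holds a token, named after that node. The token set $T$ has size $n-2s-t$.

Appendix D.2 lists four properties, (P1)–(P4), that hold for all $G_\mu$ with the probability stated in Theorem 1. We assume them for the rest of this section, and describe the construction for one graph $G=G_\mu$.

**Addresses** An *address* is a triple $\omega=(i,j,a)$ such that $v=(i,a)$ is a node, and either $1\le i<j\le K$ or $i=j=K$. We call $v$ its *hub*. This address will test the pairs from $v$ to rows $i$ and $j$.

Every pair is tested by some address. If its ends lie in rows $i<j$, take the end in row $i$ as the hub. If they lie in the same row, take $j=K$.

**Padding the hub** Let $\theta\in\{0,\dots,t\}$. For a pad row $g\le\theta+1$, let $c_g(v,\theta)$ be the first column of row $g$ that holds a neighbor of $v$. For a pad row $g>\theta+1$, let it be the first that holds a non-neighbor. These columns exist by (P4). Let $P(v,\theta)$ consist of the $t$ nodes $(g,c_g(v,\theta))$, ordered by row.

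Given $\omega=(i,j,a)$ with hub $v$, and given $\theta$, move the tokens in two steps.

1. In each pad row $g$ with $c_g(v,\theta)\neq1$, move the token in that column to $(g,1)$.
2. If $1<i<K$, move all tokens of row $i$ to row $1$. If $j<K$, move all tokens of row $j$ to row $K$. Tokens keep their columns in this step.

Let $U(\omega,\theta)$ be the set of nodes left empty. It has $2s+t$ nodes and contains rows $i$ and $j$. The parameter $\theta$ lets us set the degree of the hub exactly (proven in Appendix D.3).

**Lemma 3.** For every address $\omega$ with hub $v$, there is a least value $\theta(\omega)$ for which $v$ has exactly $t-2$ neighbors in $U(\omega):=U(\omega,\theta(\omega))$. Moreover:

**(1)** $G[U(\omega)]$ has maximum degree $t-2$;

**(2)** every node outside $U(\omega)$ has a common neighbor with $v$ inside $U(\omega)$.

### 3.3 STORING ALL TESTS IN ONE QUERY

There are $\Theta(n^2/s)$ addresses, many more than the query has nodes. We therefore split an address into two halves, each with about $n/r$ possible values. The table $\theta(\omega)$ will be stored in the edges between tokens that represent these halves.

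**Registers** Identify $a\in[s]$ with $(a_1,a_2)\in[r]^2$. Let $\theta_b(\omega)$ be the $b$-th bit of $\theta(\omega)$, for $1\le b\le\lceil\log_2(t+1)\rceil$. The *registers* are the following functions of $\omega$, with one $\beta_b$ for each bit and one $\gamma_g$ for each pad row:
$$
\begin{aligned}
\alpha(\omega)&=(i,a_1)&&\in[K]\times[r],\\
\beta(\omega)&=(j,a_2)&&\in[K]\times[r],\\
\beta_b(\omega)&=(j,a_2,\theta_b(\omega))&&\in[K]\times[r]\times\{0,1\},\\
\gamma_g(\omega)&=\big(a,\theta(\omega),c_g(v,\theta(\omega))\big)&&\in[s]\times\{0,\dots,t\}\times[s].
\end{aligned}
$$
Fix a linear order on each codomain. The codomains do not depend on $G$, and their total size is
$$M=O(Kr\log n+t^2s^2)=O(n^{9/10}\log n).$$

**Dials** For each register $R$ and each value $\xi$ in its codomain, reserve a *dial* $(R,\xi)$. It consists of $\ell$ disjoint, cyclically ordered triples of tokens, all in one row. Different dials are disjoint. Since $\ell=o(s)$ and $M\ell=o(n)$, the dials fit in $o(K)$ rows directly after the pad rows.

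Call the remaining rows among $2,\dots,K-2$, and their tokens, *plain*. There are at least $K/2$ plain rows. The whole layout is fixed before the graphs are drawn.

Setting a dial to *state* $z\in\{-1,0,1\}$ moves each of its tokens $z$ steps around its triple. Under the address $\omega$, the dial $(R,\xi)$ has state $-1$, $0$ or $1$ according as $\xi<R(\omega)$, $\xi=R(\omega)$ or $\xi>R(\omega)$.

**Placements** The *placement* $\sigma^\omega:T\to V$ first sets all dials, and then performs steps 1 and 2 with $\theta=\theta(\omega)$. Setting a dial only permutes tokens within a row. So $\sigma^\omega$ is an injection with image $V\setminus U(\omega)$.

> **Algorithm 1: One query that notices every insertion**
>
> **Require:** graphs $G_1,\dots,G_m$ on $V$
>
> 1. For each $\mu$ and each address $\omega$, compute the placement $\sigma_\mu^\omega$ for $G_\mu$.
> 2. Form $H_0$ on $T$: join $x,y$ if $\sigma_\mu^\omega(x)\sigma_\mu^\omega(y)\in E(G_\mu)$ for all $\mu$ and $\omega$.
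> 3. Add a disjoint star with $t-1$ leaves, and join one leaf to a fixed token $x_0$.
> 4. **Return** the resulting graph $H$.

Every placement embeds $H_0$, by definition. The central fact is that there are no other embeddings (proven in Appendix D.4).

**Lemma 4.** The graph $H_0$ is connected. For each $\mu$, its embeddings into $G_\mu$ are exactly the placements $\sigma^\omega_\mu$.

*Proof of Theorem 1.* The graph $H$ is connected and has $n-2s$ nodes. There are at most $n^2$ addresses and $m\le\log_2n$, so the algorithm runs in polynomial time. Fix $G=G_\mu$.

By Lemma 4, an embedding of $H$ into $G$ restricts to some $\sigma^\omega$. It must then map the star into $U(\omega)$, which Lemma 3(1) forbids. Hence $H\not\subseteq G$.

Given a non-edge, choose an address $\omega$ that tests it. Write the non-edge as $vu$, where $v$ is the hub and $u\in U(\omega)$. In $G+vu$, the hub has $t-1$ neighbors in $U(\omega)$. Embed $H_0$ by $\sigma^\omega$, and map the star onto $v$ and these neighbors. By Lemma 3(2), one of the neighbors is adjacent to $\sigma^\omega(x_0)$. Use it for the leaf joined to $x_0$. Hence $H\subseteq G+vu$. □

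## 4 EXTENSIONS AND LOWER BOUNDS

In this section $p\in(0,1)$ is fixed, and implied constants may depend on it. The proofs are in Appendices D.6–D.8.

**Variation with corpus size** Sharing queries brings the cost of freezing a corpus down to about one query per graph. Under such a workload, the only feasible QuPAC attack changes nothing.

**Theorem 5.** Let $\mathcal G$ consist of $N$ independent copies of $G(n,p)$.

**(1)** If $N\le\exp(n^{1/50})$, then w.h.p. $\tau(\mathcal G)\le N+O(1+N/\log n)$.

**(2)** If $p\le1/2$ and $N=o(n/\log^2n)$, then w.h.p. $\tau(\mathcal G)\ge(1-o(1))N$.

**Variation with query size** The two queries of Corollary 2 are about as large as the corpus graph. A query with $k$ nodes notices at most $\binom k2$ deletions. Insertions can be noticed at nearly the same rate.

**Theorem 6.** Let $G\sim G(n,p)$ and $(\log n)^{41}\le k\le n$. Then w.h.p.
$$(p-o(1))\,\frac{n^2}{k^2}\ \le\ \tau_k(G)\ \le\ O\!\left(\frac{n^2}{k^2}\log n\right).$$

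**Worst-case graphs** Corollary 2 does not extend to all graphs, even at the low degrees common in molecules.

**Theorem 7.** There are $n$-node graphs of maximum degree three with $\tau(G)\ge n\exp(-O(\sqrt{\log n}))$.

## 5 CONCLUSION

Label-preserving attacks depend on the existence of non-critical pairs. For almost every graph, two well-chosen queries remove them all, because almost every graph is saturated with respect to a single forbidden subgraph. The proof combines a degree test with a query whose embeddings are prescribed exactly. The largest value of $\tau$ on $n$ nodes remains open: it lies between $n^{1-o(1)}$ and $\binom n2$.

## A LIMITATIONS

1. **Asymptotic regime.** We have not optimized the exponents, and the proofs need very large $n$. They say nothing about small benchmark molecules, and we report no experiments.
2. **Designed workloads and exact labels.** Our queries are built from the clean corpus. A workload sampled from a log need not freeze anything. Labels are exact, as in the definition of non-critical pairs, and a neural retriever need not predict them correctly.
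3. **A remaining gap.** We do not know whether the logarithm in Theorem 6 is necessary.

## B BROADER IMPACT

The results show that the size of a workload alone cannot guarantee an attacker any label-preserving move. They concern the threat model and are not a practical defense. An owner who can keep cryptographic hashes of the corpus has a simpler way to detect tampering.

## C RELATED WORK

**Graph saturation.** Since Erdős et al. (1964), this literature has mostly fixed the forbidden graph and studied the sparsest saturated graphs; see Currie et al. (2021). Kászonyi and Tuza (1986) treat stars. Closest to our problem, Calbet and Freschi (2026) make a prescribed graph saturated by forbidding all its one-edge extensions, which is the quadratic workload of Section 1. Korándi and Sudakov (2017) study saturated subgraphs of a random host, whereas we ask that the random graph itself be saturated. Axenovich and Csikós (2018) study the induced analogue of saturation.

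**Identifying graphs by subgraphs.** Müller (1976) reconstructs almost every graph from its subgraphs. Farhadian (2018) determines almost every graph from fewer than $n^2/2$ counts of small induced subgraphs. Corollary 2 uses two yes/no answers about large subgraphs. They form a teaching set in the sense of Goldman and Kearns (1995).

**Techniques.** Lemma 8 is the standard argument for asymmetry of random graphs (Erdős and Rényi, 1963). Subgraphs with a unique copy were studied by Entringer and Erdős (1972). Our registers make a relation determined by its binary projections, a property familiar from Baker and Pixley (1975). Splitting an address into halves is the usual device for table lookup.

The proof of Theorem 6 uses a uniquely embedded anchor, as in Farhadian (2018), and confines nodes to a common neighborhood, as in Kazda (2011). The exchanges in the proof of Theorem 7 are edge replacements in the sense of Caro et al. (2023).

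## D PROOFS OF THE TECHNICAL RESULTS

### D.1 NOTATION

**Lists.** For a token $x=(g,c)$, define a set of columns $O(x)$. It consists of the three columns of its triple if $x$ is in a dial. It is $\{c,1\}$ if $x$ is in a pad row, and $\{c\}$ otherwise. The *list* of $x$ is
$$L(x)=\{g,1,K\}\times O(x).$$
It has at most 9 nodes. It contains $x$ and the position of $x$ under every placement for every $G_\mu$.

**Readers.** Fix one token in each triple of a dial, and call these $\ell$ tokens its *readers*. Their lists are pairwise disjoint. For a reader $y$, let $L_z(y)$ be the three nodes of $L(y)$ in the column reached from $y$ by $z$ steps. If the dial has state $z$ under $\omega$, then $\sigma^\omega(y)\in L_z(y)$.

**Solid and broken pairs.** Fix $G=G_\mu$. A pair is *solid* if it is an edge in all of $G_1,\dots,G_m$. It is *broken* if it is a non-edge of $G$ and an edge of all the others. For $m=1$, these just mean edge and non-edge.

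Pairs receive their types independently, and each of the two types has probability at least $\eta^m\ge\varepsilon$. A node set is *solid to* (or *broken to*) another if the sets are disjoint and all pairs between them are solid (or broken). If $L(x)$ is solid to $L(y)$, then $xy\in E(H_0)$.

**Two probabilistic tools.** By the Chernoff bound, a sum of independent indicators with mean at least $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. We also need the following.

**Lemma 8 (Moved pairs).** Color the pairs of a set $X$ independently, so that red and blue each have probability at least $\kappa$. Let $\varphi$ be an injection from a subset of $X$ into $X$. Let $\mathcal P$ be a set of pairs $e$ in its domain with $\varphi(e)\ne e$. With probability at least $1-\exp(-\kappa^2|\mathcal P|/3)$, some $e\in\mathcal P$ is red while $\varphi(e)$ is blue.

*Proof.* The event for $e$ has probability at least $\kappa^2$ and depends on two pairs. Each pair is used by at most two events, once as $e$ and once as $\varphi(e)$. So each event shares a pair with at most two others. We can therefore greedily choose at least $|\mathcal P|/3$ events that share no pair, and these are independent. □

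### D.2 PROPERTIES OF THE RANDOM GRAPHS

Put $\rho=\varepsilon^{54}/16$. Let $H_*$ be the graph on the plain tokens that joins $x,y$ when $L(x)$ is solid to $L(y)$.

**(P1)** For all disjoint $A,B\subseteq V$ with $|A|+|B|\le18$, at least $\rho n$ plain tokens $y$ have $L(y)$ solid to $A$ and broken to $B$.

**(P2)** Every embedding of $H_*$ into $G$ sends fewer than $\rho n$ tokens outside their lists.

**(P3)** Let $A\subseteq V$ with $|A|\le18$, and let $A_{-1},A_0,A_1\subseteq A$. Every dial has a reader $y$ such that, for each $z$, the set $L_z(y)$ is solid to $A_z$ and broken to $A\setminus A_z$.

**(P4)** In $G$, every node has a neighbor and a non-neighbor in every pad row. For all $v$, $\theta$ and $w\ne v$, the first $t/2$ nodes of $P(v,\theta)$ include at least $3s$ neighbors and at least $3s$ non-neighbors of $w$.

**Lemma 9.** With probability at least $1-\exp(-n^{1/40})$, properties (P1)–(P4) hold for every $\mu$.

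*Proof.* Fix $\mu$.

*(P1).* Fix $A$ and $B$. At least $s/2$ columns avoid $A\cup B$. Call such a column $c$ *good* if $\{(1,c),(K,c)\}$ is solid to $A$ and broken to $B$. These events are independent, each with probability at least $\varepsilon^{36}$. So at least $\varepsilon^{36}s/4$ columns are good, except with probability $\exp(-\varepsilon^{36}s/16)$.

Given this, each plain token in a good column qualifies independently with probability at least $\varepsilon^{18}$. The expected number that qualify is at least $\varepsilon^{54}sK/8\ge2\rho n$. So at least $\rho n$ qualify, except with probability $\exp(-\rho n/4)$. There are $n^{O(1)}$ choices of $A$ and $B$.

*(P2).* Let $X$ be $V$ without rows $1$ and $K$, and expose all pairs not contained in $X$. Call plain tokens $x,y$ *eligible* if they lie in different columns and the eight pairs between $L(x)$ and $L(y)$ other than $xy$ are solid. Eligibility depends only on exposed pairs.

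If some plain token has fewer than $\rho n$ eligible partners, then (P1) fails, an event already counted. Condition on any other outcome of the exposed pairs.

Fix an injection $\varphi$ of the plain tokens into $V$ that sends at least $\rho n$ of them outside their lists. Let $\mathcal P$ consist of the eligible pairs $\{x,y\}$ that can be ordered so that
$$\varphi(x)\notin L(x),\qquad y\ne\varphi(x),\qquad \varphi(x),\varphi(y)\in X.$$
Each such pair is moved, since $\varphi(x)\notin\{x,y\}$. At most $2s$ tokens are mapped outside $X$, so
$$|\mathcal P|\ge(\rho n-2s-1)^2/2\ge\rho^2n^2/3.$$
If some $e\in\mathcal P$ is solid and $\varphi(e)$ is broken, then $e\in E(H_*)$ and $\varphi$ is not an embedding. By Lemma 8 and a union bound over $\varphi$, property (P2) fails with conditional probability at most $n^n\exp(-\varepsilon^2\rho^2n^2/9)\le e^{-n}$.

*(P3).* Fix the dial and the sets, in one of $n^{O(1)}$ ways. At least $\ell-18$ readers have lists disjoint from $A$. For each of them the requirement concerns at most $162$ pairs, and different readers use different pairs. All of them fail with probability at most $\exp(-\varepsilon^{162}(\ell-18))$.

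*(P4).* The first statement fails with probability at most $2nt(1-\varepsilon)^{s-1}$. For the second, expose the pairs at $v$. They determine $P(v,\theta)$, which does not contain $v$. Among its first $t/2$ nodes, at least $t/2-1$ differ from $w$, and their pairs with $w$ are unexposed. Each of the two counts has mean at least $\varepsilon(t/2-1)\ge6s$. So each is below $3s$ with probability at most $e^{-3s/4}$.

The weakest of these estimates is the one for (P3), where
$$\varepsilon^{162}\ell\ge n^{1/11-162/2500}\ge n^{0.026}.$$
Since $0.026>1/40$ and $m\le\log_2n$, a union bound completes the proof. □

### D.3 PROOF OF LEMMA 3

The set $U(\omega,\theta)$ contains every node of $P(v,\theta)$ outside rows $i$ and $j$. It therefore consists of at least $t-2$ nodes of $P(v,\theta)$ and at most $2s+2$ other nodes.

Let $d(\theta)$ be the number of neighbors of $v$ in $U(\omega,\theta)$. Exactly $\theta$ nodes of $P(v,\theta)$ are neighbors of $v$, so
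$$d(\theta)\le\theta+2s+2\qquad\text{and}\qquad d(t)\ge t-2.$$
In particular, $d(0)<t-2$.

Increasing $\theta$ by one changes the selected column in one pad row. This exchanges one node of $U(\omega,\theta)$, whether or not step 2 moves that row. Thus $|d(\theta+1)-d(\theta)|\le1$, and $d$ takes the value $t-2$. So $\theta(\omega)$ exists, and $\theta(\omega)\ge t-2s-4\ge t/2$.

**(1)** By (P4), a node $w\ne v$ has at least $3s-2$ non-neighbors in $U(\omega)$. Its degree there is at most $(2s+t)-(3s-2)\le t-2$.

**(2)** Let $w\notin U(\omega)$, so that $w\ne v$. The first $t/2$ nodes of $P(v,\theta(\omega))$ are all neighbors of $v$. By (P4), at least $3s$ of them are neighbors of $w$. At most two of those lie outside $U(\omega)$. □

### D.4 PROOF OF LEMMA 4

For tokens $x,x'$, apply (P1) with $A=L(x)\cup L(x')$ and $B=\emptyset$. This gives a common neighbor in $H_0$, so $H_0$ is connected.

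Now let $\varphi$ embed $H_0$ into $G=G_\mu$. Registers and the placements $\sigma^\omega$ below are those for $G$.

**Step 1: every token stays in its list.** Suppose $u=\varphi(x)\notin L(x)$. By (P1), at least $\rho n$ plain tokens $y$ have $L(y)$ solid to $L(x)$ and broken to $\{u\}$. Each such $y$ is adjacent to $x$ in $H_0$, so $\varphi(y)$ is adjacent to $u$ in $G$. Hence $\varphi(y)\notin L(y)$. Since every edge of $H_*$ is an edge of $H_0$, this contradicts (P2).

**Step 2: every dial has a state.** By Step 1, each reader $y$ has a *$\varphi$-state*, namely the $z$ with $\varphi(y)\in L_z(y)$. Let $y,y'$ be distinct readers of one dial. Apply (P3) to this dial with
$$A=L(y)\cup L(y'),\qquad A_z=L_z(y)\cup L_z(y'),$$
and call the resulting reader $y''$.

Every placement, for each of the $m$ graphs, puts $y$ and $y''$ in the same state, and hence on a solid pair. So $yy''\in E(H_0)$. Different $\varphi$-states would put them on a broken pair, so their $\varphi$-states agree. The same holds for $y'$ and $y''$. All readers of a dial therefore share one $\varphi$-state, which we call the $\varphi$-state of the dial.

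**Step 3: a dial and a token agree with some address.** Let a dial have $\varphi$-state $z$, and let $x$ be any token. We claim that some address $\omega$ gives this dial state $z$ and satisfies $\sigma^\omega(x)=\varphi(x)$.

Apply (P3) to the dial with $A=L(x)$, with $A_z=L(x)\setminus\{\varphi(x)\}$, and with $A_{z'}=L(x)$ for $z'\neq z$. We obtain a reader $y$ whose list is disjoint from $L(x)$. The pairs between $\varphi(x)$ and $L_z(y)$ are broken, and all other pairs between the two lists are solid.

In particular, $\varphi(x)\varphi(y)\notin E(G)$, so $xy\notin E(H_0)$. Some placement must therefore put $x,y$ on a non-edge of its graph. All pairs between the two lists are edges in the graphs other than $G$. So this is a placement $\sigma^\omega$ for $G$, and it uses a broken pair. Thus $\sigma^\omega(x)=\varphi(x)$ and $\sigma^\omega(y)\in L_z(y)$, which proves the claim.

Taking $x$ to be a reader of a second dial shows that the $\varphi$-states of any two dials occur together under some address.

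**Step 4: every register has a value.** List the dials $(R,\xi)$ of a register in increasing order of $\xi$. Under any address, the first does not have state $1$, the last does not have state $-1$, and no two consecutive dials have states $(-1,1)$. By Step 3, the same holds for the $\varphi$-states.

If no $\varphi$-state were $0$, the sequence would start at $-1$, end at $1$, and contain such a consecutive pair. So we can choose a value $R^*$ for which the dial $(R,R^*)$ has $\varphi$-state $0$. Step 3 now gives:

**(C1)** For any registers $R,S$, some address $\omega$ has $R(\omega)=R^*$ and $S(\omega)=S^*$.

**(C2)** For any register $R$ and token $x$, some address $\omega$ has $R(\omega)=R^*$ and $\sigma^\omega(x)=\varphi(x)$.

**Step 5: all values come from one address.** By (C1), some address $\omega^*=(i^*,j^*,a^*)$ has $\alpha(\omega^*)=\alpha^*$ and $\beta(\omega^*)=\beta^*$. It is unique, since $\alpha$ and $\beta$ together determine an address.

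Apply (C1) to $\beta$ and $\beta_b$. It shows that the first two coordinates of $\beta_b^*$ equal $\beta^*$. The address that (C1) provides for $\alpha$ and $\beta_b$ therefore matches both $\alpha^*$ and $\beta^*$, so it is $\omega^*$. Hence $\beta_b^*=\beta_b(\omega^*)$ for every $b$.

Write $\gamma_g^*=(a,\theta,c)$. Pairing $\gamma_g$ with $\alpha$ and with $\beta$ in (C1) gives $a=a^*$. Pairing it with each $\beta_b$ gives $\theta=\theta(\omega^*)$. The address that (C1) provides for $\alpha$ and $\gamma_g$ thus has the same hub and the same value of $\theta$ as $\omega^*$. These determine $c_g$, so $\gamma_g^*=\gamma_g(\omega^*)$.

Hence $R^*=R(\omega^*)$ for every register $R$.

**Step 6: $\varphi=\sigma^{\omega^*}$.** Let $x=(g,c)$ be a token, so $1<g<K$. The placement with address $(i,j,a)$ sends $x$ to row $1$ exactly when $i=g$, and to row $K$ exactly when $j=g$. By (C2) for $\alpha$, the node $\varphi(x)$ lies in row $1$ exactly when $i^*=g$. By (C2) for $\beta$, it lies in row $K$ exactly when $j^*=g$. Otherwise it lies in row $g$, by Step 1. So $\varphi(x)$ and $\sigma^{\omega^*}(x)$ share a row.

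If $x$ belongs to a dial of the register $R$, the column of $\sigma^\omega(x)$ is a function of $R(\omega)$. If $x$ is in a pad row, that column is a function of $\gamma_g(\omega)$. For every other token it is constant. In each case, (C2) and Step 5 show that $\varphi(x)$ and $\sigma^{\omega^*}(x)$ share a column. □

### D.5 PROOF OF COROLLARY 2

Take $m=1$ and assume (P1)–(P4), so that $G$ is $H$-saturated. By (P4), $G$ has an edge and a non-edge. Part (1) now follows from the first paragraph of Section 3.

An $n$-node graph that contains $G$ and is not isomorphic to it contains some $G+e$, and hence contains $H$. This proves part (2).

For the last statement, flip each pair of the given graph independently with probability $\varepsilon$. By Markov's inequality, at most $\varepsilon n^2$ pairs are flipped with probability at least $1/2$. Some such outcome also satisfies (1) and (2). □

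### D.6 PROOF OF THEOREM 5

**Upper bound.** Let $\eta=\min(p,1-p)$ and $m=\lfloor\log n/(2500\log(1/\eta))\rfloor$. Split the corpus into $\lceil N/m\rceil$ groups of at most $m$ graphs. Theorem 1 applies to all groups, except with probability $N\exp(-n^{1/40})=o(1)$. Use one query $H$ per group, together with the $N$ corpus graphs.

**Lower bound.** Put $h_0=\lceil\log_2n\rceil$ and $x=3h_0n\log n$. A query contained in $h$ corpus graphs has no more edges than the intersection of suitable relabelings of these graphs on $[n]$.

For a fixed choice of graphs and relabelings, the number of edges in the intersection is binomial with mean $\lambda_h=p^h\binom n2$. By Bernstein's inequality, it exceeds $\lambda_h+\sqrt{2\lambda_hx}+x$ with probability at most $e^{-x}$. There are at most $h_0(N\cdot n!)^{h_0}=o(e^x)$ choices with $h\le h_0$. So w.h.p. this bound holds for all of them.

Let a query $J$ be contained in exactly $h\ge1$ corpus graphs. In each, it can notice only deletions of edges in one fixed copy of $J$. It therefore notices at most $h|E(J)|$ deletions in total.

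- If $h\le h_0$, this is at most $hp^h\binom n2+O(n^{3/2}\log^2n)$. Since $p\le1/2$ implies $hp^h\le p$, it is at most $(p+o(1))\binom n2$.
- If $h>h_0$, apply the bound to $h_0$ of the graphs. As $\lambda_{h_0}\le n$, we get $|E(J)|=O(n\log^2n)$. So $h|E(J)|=O(Nn\log^2n)=o(n^2)$.

The corpus has $(p+o(1))N\binom n2$ edges w.h.p., and the deletion of each must be noticed. □

### D.7 PROOF OF THEOREM 6

**Lower bound.** Each query notices at most $\binom k2$ deletions, and $G$ has $(p+o(1))\binom n2$ edges w.h.p.

**Upper bound.** Let $\eta=\min(p,1-p)$, and let $q\ge1$ be the least integer with $p^qn\le k/4$. Then $p^qn>pk/4$ and $q=O(\log n)$. Choose an integer $f=O(\log n)$ with $f\ge q$ and $\eta^2(f-2)/6\ge14\log n$.

A *frame* is a pair of sets $A\subseteq Z\subseteq V$ with $|A|=q$ and $|Z|=f$. Its *window* $W$ consists of the nodes outside $Z$ that are adjacent to all of $A$. Call the frame *good* if:

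- **(a)** the identity is the only embedding of $G[Z]$ into $G$;
- **(b)** $pk/8\le|W|\le k/2$;
- **(c)** $G[W]$ is $H_W$-saturated for some graph $H_W$ with fewer than $|W|$ nodes.

*A fixed frame is good with probability $1-O(n^{-12})$.* At most $n^{2h}$ injections $\varphi:Z\to V$ move exactly $h\ge1$ nodes. Each moves at least $h(f-2)/2$ pairs, namely the pairs $\{x,y\}$ with $\varphi(x)\ne x$ and $y\notin\{x,\varphi(x)\}$. By Lemma 8, each is an embedding with probability at most $n^{-14h}$. Summing over $h$ handles (a).

The size $|W|$ is binomial with mean $(n-f)p^q$, so (b) fails with probability $e^{-\Omega(k)}$. Given $W$, the graph $G[W]$ is distributed as $G(|W|,p)$. Given (b), Theorem 1 shows that (c) fails with probability at most $\exp(-(pk/8)^{1/40})=o(n^{-12})$.

*Two queries notice every pair in a good window.* For a graph $J$, form $J^+$ from the disjoint union of $G[Z]$ and $J$ by joining every node of $J$ to every node of $A$. We use the queries $H_W^+$ and $G[W]^+$. Each has at most $f+k/2\le k$ nodes.

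Let $G'$ be a spanning subgraph of $G$. By (a), an embedding of $J^+$ into $G'$ fixes $Z$ pointwise, and so embeds $J$ into $G'[W]$. Hence $H_W^+\not\subseteq G$, and $G[W]^+\not\subseteq G-e$ for every edge $e$ inside $W$.

Conversely, fixing $Z$ pointwise shows that $G[W]^+\subseteq G$, and that $H_W^+\subseteq G+e$ for every non-edge $e$ inside $W$.

*Few windows cover all pairs.* Draw $\lceil100p^{-2}(n/k)^2\log n\rceil\le n^3$ uniform frames, independently of each other and of $G$. W.h.p. all are good. Also, w.h.p. every two nodes of $G$ have at least $p^2n-n^{2/3}$ common neighbors.

Fix such a $G$ and two nodes $u,v$. A uniform frame has $A$ inside their common neighborhood with probability at least
$$\left(\frac{p^2n-n^{2/3}-q}{n}\right)^{q}=(1-o(1))\,p^{2q}.$$
Given this, $Z$ avoids $u$ and $v$ with probability $1-o(1)$. So $u,v\in W$ with probability at least $p^2k^2/(32n^2)$. All the frames miss this pair with probability at most $n^{-3}$, and a union bound over pairs completes the proof. □

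### D.8 PROOF OF THEOREM 7

We use the following result of Potočnik et al. (2017, Theorem 1.4 of the arXiv version). There are constants $a,b>0$ such that the number of isomorphism classes of connected, 3-regular, 5-arc-transitive graphs with at most $D$ nodes is at least $D^{a\log D}-b$. Such graphs are in particular edge-transitive.

Take $D=\lceil\exp\sqrt{(2/a)\log n}\,\rceil$, so that there are at least $n^2-b$ classes. Choose $q=\lfloor n/D\rfloor$ pairwise non-isomorphic graphs $X_1,\dots,X_q$ from them, and an edge $e_i$ of each $X_i$. Let $G$ be the disjoint union of the graphs $X_i-e_i$, with isolated nodes added to reach $n$ nodes.

Suppose a query $J$ notices the insertion of $e_i$, so that $J\not\subseteq G$ and $J\subseteq G+e_i$. By edge-transitivity, $G+e_i-e\cong G$ for every edge $e$ of $X_i$. A copy of $J$ in $G+e_i$ must therefore use every edge of $X_i$. Hence $X_i\subseteq J$.

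If $J$ also noticed $e_j$ for some $j\ne i$, we would have $X_i\subseteq G+e_j$. In a graph of maximum degree three, a connected 3-regular subgraph is an entire component. The only 3-regular component of $G+e_j$ is $X_j$, which is not isomorphic to $X_i$. So the $q$ insertions need $q$ different queries, and
$$\tau(G)\ge q=n\exp\big(-O(\sqrt{\log n})\big).\qquad\square$$
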